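# Accelerated Recovery for Convex and Smooth Functions, and Its Price in Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an online learner with convex and smooth losses can return to near-optimal decisions after the environment changes at an unknown time. We give a momentum method with one gradient per round, no clock and no restarts, whose decision is $O(1/n^2)$-optimal $n$ rounds after any change. This is the rate of Nesterov's method restarted at exactly the right moment. Under drift of unknown total variation $V$, its dynamic regret is $O(1+V+T^{1/3}V^{2/3})$. This improves the known $O(\sqrt{T(1+V)})$ bound and is minimax optimal. With gradient noise $\sigma$, a layered version adds only $O(\sigma\sqrt{\log(eT/n)/n})$, and the logarithm is necessary. Finally, we show that acceleration conflicts with low regret, and we determine the trade-off. A regret budget $R$ costs an extra error of order $n^{-1}\log(T/(nR))$ until $n$ is of order $T/R$, and nothing afterwards.

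## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner picks a point $w_t$ from a convex set $\mathcal W$ in each of $T$ rounds and pays a convex loss $f_t(w_t)$. When the environment may change, a common criterion is adaptive regret, which requires
$$\mathrm{Regret}([r,s])=\sum_{t=r}^s f_t(w_t)-L_r^s,\qquad L_r^s=\min_{w\in\mathcal W}\sum_{t=r}^s f_t(w),$$
to be small on all intervals at once. Zhang, Liu and Zhou (2019) asked whether smoothness helps in this setting. Their algorithm SACS has regret $O(\sqrt{L_r^s\log s\cdot\log(s-r)})$, plus logarithmic terms.

Such a bound controls an average over an interval, and that average decays no faster than the inverse of the length. It also says little about the decision in use at a given moment. For example, at every round $t=2^k$, SACS plays the initial point of a new expert, even if the loss has never changed. We therefore study the gap $\Delta_t(w)=f_t(w)-\min_{\mathcal W}f_t$ and the *recovery error*
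$$\mathrm{Rec}(n)=\sup\big\{\mathbb E\,\Delta_t(w_t)\ :\ n<t\le T,\ f_{t-n}=\dots=f_t\big\}.$$
The losses before round $t-n$ are arbitrary, and the learner is not told $n$.

Projected gradient descent has $\mathrm{Rec}(n)=O(1/n)$, because it behaves in the same way from every starting time. In offline optimization, smoothness gives much more, namely the rate $O(1/n^2)$ of Nesterov (1983). Can this full benefit be obtained in a changing environment? There are two obstacles.

- Accelerated methods set their momentum from the number of steps since the start. Here the start is unknown, and under gradual drift there is no single start to detect.
- The usual remedy combines restarted copies by a no-regret meta-algorithm. A regret guarantee cannot resolve differences of order $1/n^2$ within $n$ rounds.

We overcome them by learning the momentum coefficient and the direction of motion together, as one point of a cone, under a cubic penalty. For $H$-smooth losses on a domain of diameter $D$, this gives $\mathrm{Rec}(n)=O(HD^2/n^2)$ for all $n$, and the minimax dynamic regret under a variation budget. We then split the momentum into layers to handle gradient noise, and obtain the optimal rate
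$$\mathrm{Rec}(n)=O\Big(\frac{HD^2}{n^2}+\sigma D\sqrt{\frac{\log(eT/n)}{n}}\Big).$$
Lastly, we determine how fast a learner can recover if its regret must be at most $\sqrt{RL_1^T}+R$. One consequence is that the two classical benefits of smoothness exclude each other. No learner with the guarantee of SACS can accelerate, unless $n$ is within a polylogarithmic factor of $T$.

## 2 Related Work

Adaptive regret was introduced by Hazan and Seshadhri (2007) and strengthened by Daniely et al. (2015). Jun et al. (2017) and Zhang et al. (2019) extended the small-loss bounds of Srebro et al. (2010) to all intervals. Later work reduced the number of projections (Zhao et al., 2025) and obtained gradient-variation bounds (Xie et al., 2026). All of these guarantees are cumulative.

Besbes et al. (2015) studied the dynamic regret $\sum_t\Delta_t(w_t)$ when the losses have total variation $V$. With noisy gradients the minimax rate is $T^{2/3}V^{1/3}$, which strongly adaptive methods attain up to logarithms without knowing $V$ (Zhang et al., 2018). For smooth losses and exact gradients, the best bound we know with a constant number of queries per round is $O(\sqrt{T(1+V)})$ (Wan et al., 2023). The limit on queries matters, since minimizing each previous loss exactly gives $O(1+V)$.

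Guarantees for individual rounds under unknown drift were obtained by Mazzetto and Upfal (2023), Huang and Wang (2023) and Baby et al. (2025). These methods store data and compare windows, in the manner of Lepskii (1991). Madden et al. (2021) and Cutler et al. (2023) bound the tracking error of first-order methods, mainly for strongly convex losses. Sahu et al. (2026) show that standard momentum can hurt tracking.

In offline optimization, momentum has been controlled by adaptive restarts (O'Donoghue and Candès, 2015) and by state-dependent damping. Attouch et al. (2023) study damping by powers of the speed in continuous time, which is the closest relative of our cubic penalty. Maier et al. (2023) come arbitrarily close to the rate $1/t^2$ with a damping that uses the optimal value. We are not aware of an earlier method that attains $O(1/n^2)$ from an arbitrary internal state.

We borrow several tools.

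- The coupling of our iterates is that of Auslender and Teboulle (2006) and Lan (2012).
- Letting an online learner choose the displacement follows Cutkosky et al. (2023).
- Summing entropy-like learners with linear penalties follows Jacobsen and Cutkosky (2022).
- Section 3.3 builds on asymmetric combinations of experts (Even-Dar et al., 2008; Sani et al., 2014) and on their cascades (Kapralov and Panigrahy, 2011; Daniely and Mansour, 2019).
- The first two lower bounds adapt the hidden chains of Woodworth and Srebro (2016) and the two-point argument of Lepskii (1991) and Brown and Low (1996).

## 3 Main Results

We treat exact gradients first, then noisy gradients, and then learners that must also have low regret.

### 3.1 Momentum with Cubic Drag (MCD)

Norms are Euclidean, and $T\ge2$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

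**Assumption 2.** Each $f_t$ is convex, and its gradient is $H$-Lipschitz on $\mathcal W$, where $H>0$.

We measure drift by
$$v_t=\max_{\mathcal W}(f_t-f_{t-1})-\min_{\mathcal W}(f_t-f_{t-1}),\qquad V_r^s=\sum_{t=r+1}^s v_t .$$
This is at most twice the variation used by Besbes et al. (2015), and $|\Delta_t(w)-\Delta_{t-1}(w)|\le v_t$ on $\mathcal W$.

Algorithms 1 and 2 are described and analyzed for $0\in\mathcal W$ and $D=1$. The general case follows by translating and rescaling, which replaces $H$ by $HD^2$ and $\sigma$ by $\sigma D$. Define the truncated cones and the linear maps
$$\mathcal K_\kappa=\{(c,cy):0\le c\le\kappa,\ y\in\mathcal W\}\subset\mathbb R^{1+d},\qquad M_t(c,p)=p-c\,x_{t-1},$$
where $x_{t-1}\in\mathcal W$ is an auxiliary iterate. A point $z=(c,cy)\in\mathcal K_1$ is an instruction to move a fraction $c$ of the way to $y$, because $x_{t-1}+M_tz=(1-c)x_{t-1}+cy\in\mathcal W$.

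> **Algorithm 1 (MCD).** Choose any $x_0\in\mathcal W$ and $z_0\in\mathcal K_1$. In round $t$:
>
> 1. Play $w_t=x_{t-1}+M_tz_{t-1}$ and observe $g_t=\nabla f_t(w_t)$.
> 2. Let $z_t$ minimize $\langle g_t,M_tz\rangle+2Hc^3+H\|z-z_{t-1}\|^2$ over $z=(c,p)\in\mathcal K_1$.
> 3. Set $x_t=x_{t-1}+M_tz_t$.

Write $z_t=(c_t,p_t)$. For fixed $c$, the best $p$ in Step 2 is the projection of $p_{t-1}-g_t/(2H)$ onto $c\mathcal W$. So the step is a one-dimensional convex search, which we assume is solved exactly. The decisions satisfy
$$w_{t+1}=x_t+(1-c_t)(x_t-x_{t-1}). \tag{1}$$
This is Nesterov's extrapolation, with a learned coefficient $c_t$ in place of the schedule $3/(t+2)$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $1\le n<t$, MCD satisfies*
$$f_t(w_t)-\min_{\mathcal W}f_t\le\frac{276\,HD^2}{(n+1)^2}+2V_{t-n}^t .$$
*Consequently, on every interval $[r,s]$,*
$$\sum_{t=r+1}^s\Delta_t(w_t)\le276\,HD^2+2V_r^s+278\big(HD^2(s-r)\big)^{1/3}\big(V_r^s\big)^{2/3}.$$

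**Remark.** The first bound holds for all windows simultaneously. Neither bound depends on the horizon, the dimension, the size of the gradients, or anything that happened before the window. The second bound compares with the minimizer of every round, so it also bounds $\mathrm{Regret}([r+1,s])$.

Both rates are optimal.

**Theorem 2.** *Let $q\ge1$ and $1\le n\le T$, and let $\mathcal W$ be a ball of diameter $D$ in sufficiently high dimension. There is a distribution over loss sequences satisfying Assumption 2 with two properties.*

*(i) Each sequence is constant on consecutive blocks of $n$ rounds, and $V_1^T\le HD^2T/n^3$.*

*(ii) Every randomized learner that queries the value and gradient of $f_t$ at no more than $q$ points of $\mathcal W$ per round satisfies, in every round,*
$$\mathbb E\,\Delta_t(w_t)\ge\frac{HD^2}{128(q+1)^2n^2}.$$

**Remark.** For constant $q$, blocks of length $n+1$ give $\mathrm{Rec}(n)=\Omega(HD^2/n^2)$. For a budget $V\in[HD^2/T^2,\,HD^2T]$, the choice $n=\lceil(HD^2T/V)^{1/3}\rceil$ gives dynamic regret $\Omega((HD^2T)^{1/3}V^{2/3})$. These lower bounds hold even for a learner that knows $V$ and all the change times.

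### 3.2 A Layered Algorithm for Noisy Gradients

**Assumption 3.** The losses are fixed in advance. The learner observes $g_t=\nabla f_t(w_t)+\xi_t$, where $\|\xi_t\|\le\sigma$ and $\xi_t$ has mean zero given the past. The bound $\sigma>0$ is known.

#### 3.2.1 The Procedure

Noise would keep the momentum of MCD from settling. We therefore divide the range of $c$ into dyadic slices and give each slice its own learner. An entropic regularizer and a linear penalty keep each learner near zero until its motion is profitable.

Let $m=\lceil\log_2T\rceil$. For $0\le k\le m$, put
$$\ell_k=m-k+1,\qquad\epsilon_k=\sigma\sqrt{\ell_k2^{-k}},\qquad\tau_k=\frac{\sigma^2}{\epsilon_k}=\frac{2^k\epsilon_k}{\ell_k},\qquad b_k=2^{-m}4^{k-m}.$$
Let $J$ be the largest $k$ with $\epsilon_k\le H4^{-k}$, and let $J=0$ if there is none. The layers are $k=J,\dots,m$. All scales at which curvature dominates noise share layer $J$, which avoids a logarithmic factor on $H$.

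Layer $k$ owns the slice $I_k=(2^{-k-1},2^{-k}]$, except that $I_J$ is extended up to $1$ and $I_m$ is extended down to $0$. The slices partition $(0,1]$. With $h_k=2^{k-J+1}H$ and $z=(c,p)$, define
$$\psi_k(z)=h_k\|z\|^2+\tau_k\Big[\frac{\|p\|^2}{c+b_k}+(c+b_k)\ln\Big(1+\frac c{b_k}\Big)-c\Big],\qquad P_k(c)=2Hc^3+6\epsilon_kc .$$
The function $\psi_k$ is convex on $\{c>-b_k\}$. Its Bregman divergence is $B_k(z',z)=\psi_k(z')-\psi_k(z)-\langle\nabla\psi_k(z),z'-z\rangle$.

> **Algorithm 2 (Layered MCD).** Choose any $x_0\in\mathcal W$ and $z_{0,k}\in\mathcal K_{|I_k|}$. Write $Z_t=\sum_kz_{t,k}\in\mathcal K_1$. In round $t$:
>
> 1. Play $w_t=x_{t-1}+M_tZ_{t-1}$ and observe $g_t$.
> 2. For each layer, let $z_{t,k}$ minimize $\langle g_t,M_tz\rangle+P_k(c)+B_k(z,z_{t-1,k})$ over $z\in\mathcal K_{|I_k|}$.
> 3. Set $x_t=x_{t-1}+M_tZ_t$.

All layers use the same gradient. Each update is again a one-dimensional search over projections.

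#### 3.2.2 Theoretical Guarantees

**Theorem 3.** *Under Assumptions 1–3, for all $1\le n<t\le T$, Layered MCD satisfies*
$$\mathbb E\,\Delta_t(w_t)\le C\Big(\frac{HD^2}{n^2}+\sigma D\sqrt{\frac{\ln(eT/n)}{n}}\Big)+2V_{t-n}^t .$$

**Theorem 4.** *Let $\mathcal W=[0,D]$, $1\le n<T$ and $\theta=\frac\sigma4\min\{1,\sqrt{\ln(T/n)/(8n)}\}$. Even for linear losses under Assumption 3, every learner has*
$$\mathrm{Rec}(n)\ge\frac{\theta D}2\qquad\text{or}\qquad\mathrm{Rec}(T-1)\ge\frac{\theta D}4\Big(\frac nT\Big)^{1/4}.$$

**Remark.** With a known starting time, the optimal rate is $HD^2/n^2+\sigma D/\sqrt n$ (Lan, 2012). Theorem 3 recovers it when $n$ is of order $T$. For $\ln T\le n\le T/2$, the second alternative in Theorem 4 exceeds $\sigma D/\sqrt T$ by a factor $\Omega((T/n)^{1/4})$. So an unknown starting time costs a constant factor in the curvature term, and a factor of order $\sqrt{\log(T/n)}$ in the noise term.

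### 3.3 The Price of Low Regret

We return to exact feedback, and work in the usual setting for small-loss bounds.

**Assumption 4.** Each $f_t$ is convex, nonnegative and $H$-smooth on $\mathbb R^d$, and $f_t\le1$ on $\mathcal W$.

**Theorem 5.** *Let $\mathcal W=[0,1]$, $H=1$ and $R>0$. Suppose that a learner, possibly randomized and with full knowledge of past losses, guarantees*
$$\mathbb E\,\mathrm{Regret}([1,T])\le\sqrt{RL_1^T}+R \tag{2}$$
*under Assumption 4. If $X=\lfloor T/(n+1)\rfloor/R\ge10^5$, then*
$$\mathrm{Rec}(n)\ge\min\Big\{\frac14,\ \frac{\ln X}{16n}\Big\}.$$

Condition (2) covers both worst-case regret $R$ and small-loss regret. In particular, SACS satisfies it with $R=O(\log^2T)$.

To match this bound, we place MCD on top of a cascade of gradient-descent experts. MCD receives an allowance of $\rho$ units of weight per round.

> **Algorithm 3 (Guarded MCD).** The input is $\rho\in(0,1]$. Let $m=\lceil\log_2T\rceil$ and $\mu_k=2^{-k}$. Expert $0$ runs MCD. Expert $k\in\{1,\dots,m\}$ runs projected gradient descent with step size $\mu_k/H$. Each expert uses gradients at its own decisions $w_t^k$. Start with $\lambda_1^k=1$ for $0\le k<m$. In round $t$:
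>
> 1. Set $y_t^m=w_t^m$ and $y_t^k=(1-\lambda_t^k)y_t^{k+1}+\lambda_t^kw_t^k$. Play $w_t=y_t^0$.
> 2. Set $F_t^m=f_t(w_t^m)$, $F_t^k=(1-\lambda_t^k)F_t^{k+1}+\lambda_t^kf_t(w_t^k)$ and $a_t^k=F_t^{k+1}-f_t(w_t^k)$.
> 3. For $1\le k<m$, let $\lambda_{t+1}^k$ be $\lambda_t^k(1+\mu_ka_t^k)$ clipped to $[1/T,1]$.
> 4. Set $\lambda_{t+1}^0=\min\{1,\ \lambda_t^0(1+a_t^0/2)+\rho\}$.

**Theorem 6.** *Let $K=2+2\ln T+3HD^2$ and $\ln_+x=\max\{0,\ln x\}$. Under Assumptions 1 and 4, for every interval and all $2\le n<t\le T$, Guarded MCD satisfies*
$$\mathrm{Regret}([r,s])\le12\sqrt{KL_r^s}+2K+2\rho(s-r+1),$$
$$\Delta_t(w_t)\le\frac{1104\,HD^2}{n^2}+\frac{18}n\ln_+\frac2{\rho n}+3V_{t-n}^t .$$

**Remark.** Let $144K\le R\le4T$ and $\rho=R/(4T)$. Then the regret is at most $\sqrt{RL_r^s}+R$ on every interval, and the extra recovery error is $\frac{18}n\ln_+\frac{8T}{nR}$. Since gaps never exceed $1$, this matches Theorem 5 up to constants.

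Thus a learner with regret of order $\sqrt T$ cannot beat $1/n$ while $n$ is below a small multiple of $\sqrt T$. Yet it can reach $1/n^2$ once $n$ is a constant factor larger. Like SACS, Algorithm 3 makes $O(\log T)$ queries per round. Theorem 5 shows that further queries would not reduce the extra term.

## 4 Analysis

This section proves the six theorems. Two technical lemmas are proved in the appendices.

### 4.1 A Bound for One Window

Fix $1\le n<t$, and renumber rounds $t-n,\dots,t$ as $1,\dots,n+1$. The state at time $0$ is then an arbitrary feasible state. Let $u$ minimize $f_{n+1}$ over $\mathcal W$, and set
$$U=(1,u),\qquad\gamma_i=\frac3{i+2},\qquad A_i=i(i+1)(i+2).$$
We will use
$$(1-\gamma_i)A_i=A_{i-1},\qquad A_{i+1}-A_i=\frac{3A_i}i,\qquad A_i\gamma_i^3\le27 .$$
Since $\mathcal W$ lies in the unit ball, $\|M_i\|\le\sqrt2$. Also, every $z=(c,p)\in\mathcal K_1$ satisfies $\|z\|^2\le2c^2$, $\|M_iz\|\le c$ and $\langle z,U\rangle\ge0$. For Algorithm 1 we write $Z_i=z_i$.

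**Lemma 7.** *Let $Q_i=\langle\nabla f_i(w_i),M_i(Z_i-\gamma_iU)\rangle+H\|Z_i-Z_{i-1}\|^2$. For Algorithms 1 and 2,*
$$\Delta_{n+1}(w_{n+1})\le2V_1^{n+1}+H\|Z_n\|^2+\frac2{A_n}\sum_{i=1}^nA_iQ_i .$$

*Proof.* Let $\bar x=x_{i-1}+\gamma_iM_iU=(1-\gamma_i)x_{i-1}+\gamma_iu$. Smoothness and convexity give
$$f_i(x_i)\le f_i(w_i)+\langle\nabla f_i(w_i),x_i-w_i\rangle+\tfrac H2\|x_i-w_i\|^2\le f_i(\bar x)+Q_i .$$
Put $\delta_i=f_i(x_i)-f_i(u)$. By convexity, $\delta_i\le(1-\gamma_i)(f_i(x_{i-1})-f_i(u))+Q_i$. Hence $\delta_1\le Q_1$, and for $i\ge2$,
$$A_i\delta_i\le A_{i-1}(\delta_{i-1}+v_i)+A_iQ_i .$$
Summing yields
$$\Delta_{n+1}(x_n)\le\delta_n+v_{n+1}\le V_1^{n+1}+\frac1{A_n}\sum_{i=1}^nA_iQ_i . \tag{3}$$

Now let $f=f_{n+1}$ and $e=x_n-x_{n-1}$, so that $\|e\|\le\|Z_n\|$. By smoothness,
$$\langle\nabla f(x_n),e\rangle\le f(x_n)-f(x_{n-1})+\tfrac H2\|e\|^2\le\Delta_{n+1}(x_n)+\tfrac H2\|e\|^2 .$$
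As in (1), $w_{n+1}=x_n+\alpha e$ for some $\alpha\in[0,1]$. Applying smoothness again gives $\Delta_{n+1}(w_{n+1})\le2\Delta_{n+1}(x_n)+H\|e\|^2$. Combine this with (3). ∎

We also use the three-point inequality (Chen and Teboulle, 1993). Let $\chi$ be convex and let $B$ be a Bregman divergence. If $z'$ minimizes $\chi(\cdot)+B(\cdot,z)$ over a convex set that contains $z^*$, then
$$\chi(z')-\chi(z^*)\le B(z^*,z)-B(z^*,z')-B(z',z). \tag{4}$$

### 4.2 Proof of Theorem 1

Apply (4) to Step 2 with $z^*=\gamma_iU$, and expand the squares:
$$Q_i/H\le\big(\|z_{i-1}\|^2-\|z_i\|^2-2c_i^3\big)+2\gamma_i\langle z_i-z_{i-1},U\rangle+2\gamma_i^3 .$$
We multiply by $A_i$ and sum the three terms separately.

For the first term, note that $3c^2/i-c^3\le4/i^3$ for all $c\ge0$, and that $A_i\le6i^3$. Summation by parts bounds its sum by
$$6\|z_0\|^2+\sum_{i=1}^{n-1}2A_i\Big(\frac{3c_i^2}i-c_i^3\Big)-A_n\|z_n\|^2\le48n-A_n\|z_n\|^2 .$$
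This is where the exponent three is used: one fixed penalty absorbs the growth of the weights for every starting time.

For the second term, $A_i\gamma_i=3i(i+1)$ is increasing and $\langle z_i,U\rangle\ge0$. So its sum is at most
$$2A_n\gamma_n\langle z_n,U\rangle\le A_n\big(\tfrac12\|z_n\|^2+4\gamma_n^2\big)\le\tfrac12A_n\|z_n\|^2+36n .$$
The third term sums to at most $54n$. Thus $\sum_iA_iQ_i\le H(138n-\frac12A_n\|z_n\|^2)$, and Lemma 7 gives the first claim.

For the second claim, fix $n$ and use the window $\min\{n,t-r\}$ in round $t$. Each $v_i$ is counted in at most $n$ windows, so
$$\sum_{t=r+1}^s\Delta_t(w_t)\le276HD^2\Big(1+\frac{s-r}{n^2}\Big)+2nV_r^s .$$
Take $n=\lceil(HD^2(s-r)/V_r^s)^{1/3}\rceil$, or let $n\to\infty$ if $V_r^s=0$. ∎

### 4.3 Proof of Theorem 2

By rescaling, let $\mathcal W$ be the unit ball, so $D=2$. Count the decision as an extra query. Each block then has $k=(q+1)n$ queries, and we label the $i$-th query of block $j$ by $(j,i)$.

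For each block $j$ and each $0\le i\le k$, let $e_{j,i}$ have independent uniform entries $\pm1/\sqrt N$ on its own set of $N$ coordinates, and zeros elsewhere. These vectors are independent and orthonormal. We order them lexicographically.

Put $y_{j,0}=\langle e_{j,0},w\rangle/\sqrt k$, and $y_{j,i}=\langle e_{j,i},w\rangle$ for $i\ge1$. Let
$$b=\frac H{8k^2},\qquad\delta=\frac1{10\sqrt k\,(k+1)},\qquad\varphi(y)=\max\{0,|y|-\delta\}^2 .$$
The loss throughout block $j$ is
$$f(w)=\frac H8\sum_{j'}\sum_{i=1}^k\varphi(y_{j',i-1}-y_{j',i})-b\langle e_{j,0},w\rangle .$$
It is convex. It is $H$-smooth because $\varphi'$ is $2$-Lipschitz and the squared differences sum to at most $4\|w\|^2$. Only the linear term changes between blocks, so $V_1^T\le2\sqrt2\,bT/n$. This proves (i).

Consider a modified run in which query $(j,i)$ is answered after deleting every term that involves a vector later than $e_{j,i}$. In this run, query $(j,i)$ is independent of $e_{j,i}$ and of all later vectors. Its inner product with each of them has second moment at most $1/N$. For $N$ large, Chebyshev's inequality and a union bound show that, with probability at least $3/4$, all these inner products are at most $\delta/2$ in absolute value.

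On this event, the deleted terms and their gradients vanish, so the modified run equals the true run. Moreover, every decision in block $j$ has $|y_{j,k}|\le\delta/2$. With $a=\langle e_{j,0},w_t\rangle$, Jensen's inequality along chain $j$ gives
$$f(w_t)\ge b\max\{0,|a|-0.1\}^2-b|a|\ge-0.35\,b .$$
The unit vector $(e_{j,0}+k^{-1/2}\sum_{i\ge1}e_{j,i})/\sqrt2$ has loss $-b/\sqrt2$. So the gap is at least $b/3$ on the event, and its expectation is at least $b/4=HD^2/(128k^2)$. ∎

### 4.4 Proof of Theorem 3

We keep the notation of Section 4.1. Define
$$S_k(z)=B_k(0,z),\qquad Y_k(z)=\langle\nabla\psi_k(z),U\rangle,\qquad\Psi_k(\gamma)=\psi_k(\gamma U)+\tau_k\gamma .$$
The function $\Psi_k$ is nondecreasing for $\gamma\ge0$, and
$$B_k(\gamma U,z)=\psi_k(\gamma U)-\gamma Y_k(z)+S_k(z). \tag{5}$$

**Lemma 8.** *For $z=(c,p)$ and $z'=(c',p')$ in $\mathcal K_1$,*

*(a) $B_k(z',z)\ge h_k\|z'-z\|^2+\max\{0,\ \sigma\|M_i(z'-z)\|-\epsilon_k(c+c'+b_k)\}$;*

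*(b) $0\le S_k(z)\le2h_kc^2+2\tau_kc$ and $Y_k(z)\ge-\tau_k$.*

For $0\le j\le m$, let $E_j=H4^{-j}+\epsilon_j$. For each layer $k$, set $\beta_{j,k}=0$ if $k<j$, $\beta_{j,k}=2^{-j}$ if $k=J\ge j$, and $\beta_{j,k}=2^{-k}$ otherwise.

**Lemma 9.** *For $0\le j\le m$ and any $z_k=(c_k,p_k)\in\mathcal K_{|I_k|}$,*

*(a) $\sum_k\Psi_k(\beta_{j,k})\le CE_j$;*

*(b) $6\cdot2^{-j}\sum_kS_k(z_k)\le\sum_k(2Hc_k^3+\epsilon_kc_k)+C2^{-j}E_j$;*

*(c) $\sum_k\epsilon_kb_k\le2\cdot2^{-j}\epsilon_j$.*

**The comparator.** Spread $\gamma_i$ over the layers by setting $\gamma_{i,k}=|I_k\cap(0,\gamma_i]|$. Then $\sum_k\gamma_{i,k}=\gamma_i$ and $\gamma_{i,k}U\in\mathcal K_{|I_k|}$.

Define $j=j(i)$ by $2^{-j-1}<\gamma_i\le2^{-j}$. Since $\gamma_i\ge1/T$, we have $j\le m$. By construction, $\gamma_{i+1,k}\le\gamma_{i,k}\le\beta_{j,k}$.

If $\gamma_{i+1,k}\ne\gamma_{i,k}$, then $I_k$ meets $(\gamma_{i+1},\gamma_i]$, so $\gamma_{i+1}\le\beta_{j,k}$. The difference is at most $\gamma_i-\gamma_{i+1}=\gamma_{i+1}/(i+2)$. Therefore, in all cases,
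$$|A_{i+1}\gamma_{i+1,k}-A_i\gamma_{i,k}|=A_i\Big|\frac3i\gamma_{i+1,k}-(\gamma_{i,k}-\gamma_{i+1,k})\Big|\le\frac{3A_i}i\beta_{j,k}. \tag{6}$$

**One round.** Substitute $\nabla f_i(w_i)=g_i-\xi_i$ in $Q_i$. The term $\langle\xi_i,M_i(Z_{i-1}-\gamma_iU)\rangle$ has mean zero. The remaining noise term is at most $\sigma\sum_k\|M_i(z_{i,k}-z_{i-1,k})\|$. Since $\sum_k1/h_k\le1/H$, the Cauchy–Schwarz inequality gives, for any vectors $\zeta_k$,
$$H\Big\|\sum_k\zeta_k\Big\|^2\le\sum_kh_k\|\zeta_k\|^2 . \tag{7}$$
Apply (4) in each layer with $z^*=\gamma_{i,k}U$, and then use (5), (7) and Lemma 8(a):
$$\begin{aligned}\mathbb EQ_i\le\mathbb E\sum_k\Big[&S_k(z_{i-1,k})-S_k(z_{i,k})+\gamma_{i,k}\big(Y_k(z_{i,k})-Y_k(z_{i-1,k})\big)\\&+\epsilon_k(c_{i-1,k}+c_{i,k})-P_k(c_{i,k})+P_k(\gamma_{i,k})+\epsilon_kb_k\Big].\end{aligned}$$

**Summation.** Multiply by $A_i$, sum over $i$, and group the terms by the state they involve. Within each group, $S_k$, $Y_k$ and $c_k$ refer to that state.

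*Terms with no state.* Only layers $k\ge j(i)$ have $\gamma_{i,k}>0$. Hence $\sum_kP_k(\gamma_{i,k})\le2H\gamma_i^3+6\epsilon_{j(i)}\gamma_i$. With Lemma 9(c), round $i$ contributes at most $CA_i\gamma_iE_{j(i)}$.

*The state at time $0$.* Its contribution is $6\sum_k(S_k-\gamma_{1,k}Y_k+\epsilon_kc_k)$. This is at most $CE_0$, by $-Y_k\le\tau_k$, $\sum_kc_k\le1$, and Lemma 9(a,b) with $j=0$.

*The state at time $i$, for $1\le i<n$.* Layer $k$ contributes
$$\frac{3A_i}iS_k-(A_{i+1}\gamma_{i+1,k}-A_i\gamma_{i,k})Y_k+(A_i+A_{i+1})\epsilon_kc_k-A_iP_k(c_k).$$
By (5), $B_k\ge0$ and Lemma 8(b), we have $\gamma|Y_k|\le\Psi_k(\gamma)+S_k$ for $\gamma\ge0$. Combine this with (6), $1/i\le\gamma_i$ and $A_{i+1}\le4A_i$. The contribution is then at most
$$A_i\big[6\gamma_iS_k+3\gamma_i\Psi_k(\beta_{j(i),k})-2Hc_k^3-\epsilon_kc_k\big].$$
By Lemma 9, its sum over $k$ is at most $CA_i\gamma_iE_{j(i)}$.

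*The state at time $n$.* Layer $k$ contributes at most $A_n(\gamma_{n,k}Y_k-S_k)$. By (5) and Lemma 8(a),
$$\gamma_{n,k}Y_k-S_k\le\psi_k(\gamma_{n,k}U)-h_k\|z_{n,k}-\gamma_{n,k}U\|^2\le2\psi_k(\gamma_{n,k}U)-\tfrac12h_k\|z_{n,k}\|^2 .$$
By Lemma 9(a) and (7), the total is at most $A_n(CE_{j(n)}-\frac H2\|Z_n\|^2)$.

**Combining the groups.** The sequence $4^jE_j$ is nondecreasing, so $E_{j(i)}\le4(\gamma_i/\gamma_n)^2E_{j(n)}$. Since $A_i\gamma_i^3\le27$,
$$\sum_{i=1}^nA_i\gamma_iE_{j(i)}\le108\,n\gamma_n^{-2}E_{j(n)}\le CA_nE_{j(n)} .$$
The term $i=1$ of this sum also covers $E_0$. Lemma 7 now gives $\mathbb E\Delta_{n+1}(w_{n+1})\le2V_1^{n+1}+CE_{j(n)}$. The theorem follows from $2^{-j(n)}\le6/n$ and $2^m<2T$. ∎

### 4.5 Proof of Theorem 4

Take $D=1$. In environment $0$, every loss is $\theta w$. In environment $1$, the loss changes to $-\theta w$ from round $T-n$ on. In both, the observed gradients are independent, take the values $\pm\sigma/2$, and have the correct means.

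Only $n$ of the observations that determine $w_T$ differ in law. With $x=2\theta/\sigma\le1/2$, each contributes relative entropy $x\ln\frac{1+x}{1-x}\le4x^2$. The total is at most $\frac18\ln(T/n)$.

Let $\pi_0$ and $\pi_1$ be the means of $w_T$ in the two environments. If $\pi_1\le1/2$, then $\mathrm{Rec}(n)\ge\theta/2$. Otherwise, apply the data-processing inequality to a coin with bias $w_T$:
$$\tfrac18\ln(T/n)\ge\mathrm{kl}(\pi_1,\pi_0)\ge\tfrac12\ln(1/\pi_0)-\ln2 .$$
Hence $\mathrm{Rec}(T-1)\ge\theta\pi_0\ge\frac\theta4(n/T)^{1/4}$. ∎

### 4.6 Proof of Theorem 5

Let $N=\lfloor T/(n+1)\rfloor$, $\varepsilon=\min\{1,\ln X/(4n)\}$ and $\beta=\frac12X^{-1/4}$. Define $\varphi(y)=y$ for $y\ge1/2$, and $\varphi(y)=\frac12\max\{0,y+\frac12\}^2$ otherwise. The two losses
$$f^+(w)=\varepsilon\,\varphi(1-w/2),\qquad f^-(w)=\varphi\big((1+w)/2\big)$$
satisfy Assumption 4 and are affine on $[0,1]$. We may therefore replace each decision by its expectation, which is a deterministic function of the past losses. The construction below then defines a fixed loss sequence.

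We proceed in episodes. Let $G$ be $\varepsilon$ times the sum of the earlier decisions in the current episode. If $w_t\ge G+\beta$, present $f^-$ and end the episode. Otherwise, present $f^+$.

Each presentation of $f^+$ multiplies $G+\beta$ by at most $1+\varepsilon$. Suppose that an episode contains $n+1$ such rounds. In the last of them, $w_t<\beta e^{\varepsilon n}\le1/2$. The gap there exceeds $\varepsilon/4$, which proves the theorem.

Otherwise, $N$ episodes end by round $T$, and we use zero losses afterwards. Relative to the point $0$, the learner gains $G/2$ during an episode and loses at least $(G+\beta)/2$ at its end. So its regret is at least $N\beta/2$, while
$$L_1^T\le N(\varepsilon n+\tfrac12)\le N(1+\ln X)/2 .$$
Dividing (2) by $R$ gives
$$\tfrac14X^{3/4}\le\sqrt{X(1+\ln X)/2}+1,$$
which is false for $X\ge10^5$. ∎

### 4.7 Proof of Theorem 6

We have $f_t(w_t)\le F_t^0$, $|a_t^k|\le1$, and
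$$F_t^k=F_t^{k+1}-\lambda_t^ka_t^k=f_t(w_t^k)+(1-\lambda_t^k)a_t^k . \tag{8}$$

**Regret.** All sums are over $t\in[r,s]$. For $1\le k<m$, clipping raises the weight by at most $\mu_k/T$. Telescoping the weight updates and using (8) gives
$$\sum(F_t^k-F_t^{k+1})\le\frac1{\mu_k}+1\le2^{k+1},\qquad\sum(F_t^0-F_t^1)\le2+2\rho(s-r+1). \tag{9}$$

Next, fix $1\le k<m$ and drop indices. Let $\Phi(\lambda)=(1+\mu)\ln\lambda-\lambda$, so that $\Phi'\ge\mu$ on $(0,1]$. We claim that an update from $\lambda$ to $\lambda'$ satisfies
$$\Phi(\lambda')-\Phi(\lambda)\ge\mu(1-\lambda)a-4\mu^2f_t(w_t^k).$$
There are three cases.

- If $a\ge0$ and no clipping occurs, use $(1+\mu)\ln(1+\mu a)\ge\mu a$.
- If the weight is clipped to $1$, use $\Phi(1)-\Phi(\lambda)\ge\mu(1-\lambda)$.
- If $a<0$, use $(1+\mu)\ln(1+\mu a)\ge(1+4\mu)\mu a$ and $|a|\le f_t(w_t^k)$. Clipping only increases $\Phi$.

The range of $\Phi$ on $[1/T,1]$ is at most $2\ln T$. By (8),
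$$\sum F_t^k\le\frac{2\ln T}{\mu_k}+(1+4\mu_k)\sum f_t(w_t^k). \tag{10}$$
This also holds trivially for $k=m$.

Assumption 4 implies $\|\nabla f_t\|^2\le2Hf_t$, because a gradient step of size $1/H$ cannot make $f_t$ negative. The standard bound for constant-step gradient descent therefore gives
$$\sum f_t(w_t^k)-L_r^s\le\frac{HD^2}{2\mu_k}+\frac{\mu_k}{2H}\sum\|\nabla f_t(w_t^k)\|^2\le\frac{HD^2}{2\mu_k}+\mu_k\sum f_t(w_t^k). \tag{11}$$
Add (9) over the levels below $k$, and apply (10) and (11). Since $\frac{1+4\mu_k}{1-\mu_k}\le1+10\mu_k\le6$, every $1\le k\le m$ satisfies
$$\mathrm{Regret}([r,s])\le10\mu_kL_r^s+K/\mu_k+2\rho(s-r+1).$$
Choose the largest such $\mu_k$ with $\mu_k^2L_r^s\le K$, which exists because $L_r^s\le T$. This proves the first claim.

**Recovery.** A projected gradient step of size at most $1/H$ does not increase the current loss. Hence $\Delta_{i+1}(w_{i+1}^k)\le\Delta_i(w_i^k)+v_{i+1}$ for $k\ge1$.

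Let $\alpha_i^k=F_i^k-\min_{\mathcal W}f_i$. We show that $\alpha_{i+1}^k\le\alpha_i^k+v_{i+1}$ for $k\ge1$, by downward induction from $k=m$. Step 3 moves weight toward the better of its two options, so
$$\alpha_{i+1}^k\le(1-\lambda_{i+1}^k)\alpha_i^{k+1}+\lambda_{i+1}^k\Delta_i(w_i^k)+v_{i+1}\le\alpha_i^k+v_{i+1}.$$

Now let $V=V_{t-n}^t$, $N=\lfloor n/2\rfloor$ and $\delta=1104HD^2/n^2+2V$. For $t-N\le i\le t$, we have just shown that $\alpha_i^1\ge\alpha_t^1-V$, and Theorem 1 gives $\Delta_i(w_i^0)\le\delta$. Put $\varepsilon=\alpha_t^1-V-\delta\le1$. Then $a_i^0\ge\varepsilon$ in these rounds, and
$$\Delta_t(w_t)\le\delta+V+(1-\lambda_t^0)\varepsilon .$$
We are done if $\varepsilon\le0$ or $\lambda_t^0=1$. Otherwise the cap in Step 4 was inactive during the last $N$ updates. Since $\lambda_{t-N}^0\ge\rho$, the AM–GM inequality gives
$$1>\lambda_t^0\ge\rho\sum_{i=0}^N(1+\varepsilon/2)^i\ge\rho(N+1)(1+\varepsilon/2)^{N/2}\ge\frac{\rho n}2e^{\varepsilon n/18}.$$
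The last step uses $N\ge n/3$ and $\ln(1+\varepsilon/2)\ge\varepsilon/3$. Thus $\varepsilon<\frac{18}n\ln\frac2{\rho n}$. ∎

## 5 Conclusion and Future Work

Smoothness allows a learner in a changing environment to attain the accelerated rate from every starting time at once. Not knowing that time costs only a constant factor with exact gradients, and a factor of order $\sqrt{\log(T/n)}$ in the noise term. Protection against an adversary is more expensive: a regret budget $R$ rules out acceleration until about $T/R$ rounds have passed.

Our algorithms need $H$ and $D$, and Algorithm 2 also needs $\sigma$. We do not know whether this knowledge can be removed while querying only the decisions that are played. We also leave open the trade-off between regret and recovery when the feedback is noisy.

## Appendix A. Proof of Lemma 8

Drop the index $k$ and write $\psi=h\|\cdot\|^2+\tau\phi$. For $(c,p)\in\mathcal K_1$, the point $y=p/(c+b)$ lies in $\mathcal W$, because $0\in\mathcal W$. The second derivative of $\phi$ in a direction $(\alpha,\nu)$ is
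$$\frac{2\|\nu-\alpha y\|^2+\alpha^2}{c+b}\ge\frac{2\|M_i(\alpha,\nu)\|^2}{3(c+b)}.$$
The inequality follows from $\|\nu-\alpha x_{i-1}\|\le\|\nu-\alpha y\|+|\alpha|$ and Cauchy–Schwarz. Integrating from $z$ to $z'$ gives
$$B(z',z)\ge h\|z'-z\|^2+\frac{\tau\|M_i(z'-z)\|^2}{3(c+c'+b)} .$$
Part (a) follows by Young's inequality, since $\sigma^2/\tau=\epsilon$.

For (b), direct differentiation gives
$$S(z)=h\|z\|^2+\tau\big[b\|y\|^2+c-b\ln(1+c/b)\big],$$
$$Y(z)=2h\langle z,U\rangle+\tau\big[\ln(1+c/b)+\|u\|^2-\|y-u\|^2\big].$$
Now use $b\|y\|^2\le c$, $\langle z,U\rangle\ge0$ and $\|y-u\|\le1$. Finally, $S\ge0$ because it is a Bregman divergence. ∎

## Appendix B. Proof of Lemma 9

Since $1/2\le\ell_{k+1}/\ell_k\le1$, we have
$$\tfrac12\le\epsilon_{k+1}/\epsilon_k\le\tfrac1{\sqrt2}. \tag{12}$$
So $4^k\epsilon_k$ at least doubles at each step. If $J<m$, it exceeds $H$ at $k=J+1$. Hence
$$h_k\le4\cdot4^k\epsilon_k\qquad(k>J). \tag{13}$$

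**(a)** The definition of $\psi_k$ gives $\Psi_k(\gamma)\le2h_k\gamma^2+\tau_k\gamma\,(2+\ln(1+\gamma/b_k))$. For $l\le k$ we have $2^{-l}/b_k\le8^{m-l}$, and so
$$\Psi_k(2^{-l})\le2h_k4^{-l}+3\tau_k2^{-l}\ell_l .$$
For $k>J$ and $l=k$, this is at most $11\epsilon_k$ by (13). By (12), these terms sum over $k\ge j$ to at most $C\epsilon_j$.

For $k=J\ge j$ and $l=j$, the first term equals $4H4^{-j}$. If $j=J$, the second equals $3\epsilon_j$. If $j<J$, then $\epsilon_J\le H4^{-J}$ and $\ell_j\le2^{J-j}\ell_J$, so the second term is at most $3H4^{-j}$.

**(b)** For $k>J$ we have $c_k\le2^{-k}$. Lemma 8(b) and (13) then give $S_k\le10\cdot2^k\epsilon_kc_k$. If $k\le j-6$, it follows that $6\cdot2^{-j}S_k\le\epsilon_kc_k$. The remaining layers $k>J$ have $S_k\le10\epsilon_k$, and by (12) these sum to at most $C\epsilon_j$.

For layer $J$, write $c=c_J$. Then
$$6\cdot2^{-j}S_J\le24H2^{-j}c^2+12\cdot2^{J-j}\epsilon_Jc .$$
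By Young's inequality, the first term is at most $Hc^3+CH8^{-j}$. For the second term there are three cases.

- If $J\le j-4$, it is at most $\epsilon_Jc$.
- If $J\ge j-3$ and $\epsilon_J\le H4^{-J}$, it is at most $96H4^{-j}c\le Hc^3+CH8^{-j}$.
- Otherwise $J=0$ and $j\le3$, and it is at most $96\cdot2^{-j}\epsilon_j$ by (12).

Adding over the layers proves (b).

**(c)** By (12), $\epsilon_kb_k\le2^{k-m}2^{-m}\epsilon_m$. The sum is at most $2\cdot2^{-m}\epsilon_m\le2\cdot2^{-j}\epsilon_j$. ∎
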